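\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{A short proof of a linear convergence rate of the gradient method
for non-convex optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Abbaszadehpeivasti, de Klerk and Zamani bounded the one-step contraction of the
gradient method for smooth, possibly non-convex functions that satisfy the
Polyak-\L ojasiewicz (P\L) inequality on a sublevel set. Their bound has three
branches, each certified by its own dual solution of a semidefinite program. We
prove the same theorem, with the same hypotheses and constants, without such
certificates. The idea is to keep the slack in Polyak's classical proof and to
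use it to control the next gradient. One short estimate gives the first branch,
and another gives the other two together.

\medskip\noindent
\textbf{Keywords} Gradient method $\cdot$ Polyak-\L ojasiewicz inequality
$\cdot$ Weakly convex functions $\cdot$ Linear convergence
\end{abstract}

\section{Introduction}

Let $f:\R^n\to\R$ be differentiable, with $f^\star:=\inf_{x\in\R^n}f(x)>-\infty$.
Given a point $x^1\in\R^n$ and step lengths $t_k>0$, the gradient method for
minimizing $f$ computes
\begin{equation}\label{GM}
x^{k+1}=x^k-t_k\nabla f(x^k),\qquad k=1,2,\dots.
\end{equation}
For real numbers $\mu\le 0<L$, we write $f\in\mathcal F_{\mu,L}(\R^n)$ when both
$\frac L2\|\cdot\|^2-f$ and $f-\frac\mu2\|\cdot\|^2$ are convex. These two
functions then lie above their tangents, which means that for all $x,y\in\R^n$,
\begin{align}
f(y)&\le f(x)+\langle\nabla f(x),y-x\rangle+\tfrac L2\|y-x\|^2,\label{up}\\
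f(y)&\ge f(x)+\langle\nabla f(x),y-x\rangle+\tfrac\mu2\|y-x\|^2.\label{low}
\end{align}
Linear convergence requires a further assumption, and the following one is
standard \cite{KNS,Polyak}.

\begin{definition}
The function $f$ satisfies the \emph{P\L\ inequality} with constant $\mu_p>0$ on
a set $X\subseteq\R^n$ if
\begin{equation}\label{PL}
\|\nabla f(x)\|^2\ge 2\mu_p\,(f(x)-f^\star)\qquad\text{for all }x\in X.
\end{equation}
\end{definition}

Applying \eqref{up} to the pair $x^1,x^2$, and then \eqref{PL} at $x^1$, gives
the classical rate.

\begin{theorem}[Polyak \cite{Polyak}]\label{T.Polyak}
If $f$ satisfies \eqref{up}, the P\L\ inequality holds at $x^1$, and
$t_1\in(0,\frac2L)$, then
\[
f(x^2)-f^\star\le\bigl(1-\mu_pt_1(2-Lt_1)\bigr)\bigl(f(x^1)-f^\star\bigr).
\]
\end{theorem}

Abbaszadehpeivasti, de Klerk and Zamani \cite[Theorem 3]{AKZ} improved this rate
on the whole interval $(0,\frac2L)$; their result is Theorem \ref{T.main} below.
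They use the performance estimation method of Drori and Teboulle \cite{DT}. An
interpolation theorem \cite{RGP1} leads to a semidefinite program, and for each
of three ranges of $t_1$ they exhibit Lagrange multipliers and a long identity in
the function values and gradients, which the reader has to expand.

Several later papers sharpen or extend this analysis. Rubbens, Hendrickx and
Taylor \cite{RHT} obtain better numerical bounds from a stronger semidefinite
program. Hong and Ling \cite{HL} treat several steps when $\mu=-L$, again by dual
certificates. Cortild and Ketels \cite{CK} use a gradient flow to find the exact
rate for $Lt_1\le1$ and for $Lt_1\ge2-\mu_p/L$, when $\nabla f$ is $L$-Lipschitz
and the P\L\ inequality holds on all of $\R^n$. Their bound does not involve
$\mu$ and does not imply Theorem \ref{T.main}; see Section \ref{S.exact}. For
simple proofs of other bounds of performance estimation type, see \cite{BUGDT,TV}.

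In this paper, we derive Theorem \ref{T.main} by asking when Polyak's two
inequalities can be tight. If the first is an equality, the paraboloid in
\eqref{up} touches $f$ at $x^2$, so $\nabla f(x^2)=(1-Lt_1)\nabla f(x^1)$. If the
second is an equality as well, then \eqref{PL} at $x^2$ gives the rate
$(1-Lt_1)^2$, which is better than Polyak's unless $\mu_p=L$. We make this
observation quantitative in terms of one number, the total slack $E$ in the two
inequalities. The constants of \cite{AKZ} then come from solving one quadratic
and one linear inequality in a single real variable. The proof uses nothing
beyond \eqref{up}--\eqref{PL}.

Section \ref{S.main} contains the complete proof. Section \ref{S.exact}, which is
not needed for it, compares the result with \cite{CK} and gives a short
derivation of their rate for $t_1\le\frac1L$. We end with some remarks.

\subsubsection*{Notation}
The symbols $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ stand for the standard
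inner product and norm of $\R^n$. Superscripts on $x$ are iteration counters.
From now on, $X=\{x: f(x)\le f(x^1)\}$.

\section{The convergence rate under the P\L\ inequality}\label{S.main}

We denote the slack in \eqref{up} by
\[
D(x,y)=f(x)+\langle\nabla f(x),y-x\rangle+\tfrac L2\|y-x\|^2-f(y)\ \ge0 .
\]
It controls the difference between the gradients of $f$ and of the paraboloid at
$y$. This is a textbook fact \cite[Theorem 2.1.5]{Nesterov} about the smooth
convex function $\frac L2\|\cdot\|^2-f$, and we include the proof.

\begin{lemma}\label{L.slack}
Let $f\in\mathcal F_{\mu,L}(\R^n)$, $x,y\in\R^n$ and
$w=\nabla f(y)-\nabla f(x)-L(y-x)$. Then
\[
D(x,y)+D(y,x)=\langle w,x-y\rangle,\qquad
\|w\|^2\le2(L-\mu)\min\{D(x,y),D(y,x)\}.
\]
\end{lemma}

\begin{proof}
The identity is immediate from the definition of $D$. For $u\in\R^n$, bound
$f(y+u)$ from below by \eqref{low} at $y$ and from above by \eqref{up} at $x$.
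Comparing the two bounds gives
\[
\langle w,u\rangle-\tfrac{L-\mu}2\|u\|^2\le D(x,y),
\]
and $u=w/(L-\mu)$ yields $\|w\|^2\le2(L-\mu)D(x,y)$. Exchanging $x$ and $y$ only
changes the sign of $w$.
\end{proof}

To state the theorem, put
\[
S=\sqrt{\mu^2-L\mu+L^2},\qquad \bar t=\frac3{\mu+L+S}.
\]
Since $\frac L2-\mu<S\le L-\mu$, we have $\frac3{2L}\le\bar t<\frac2L$.

\begin{theorem}[{\cite[Theorem 3]{AKZ}}]\label{T.main}
Let $\mu\le0<L$, and let $f\in\mathcal F_{\mu,L}(\R^n)$ satisfy the P\L\
inequality with constant $\mu_p$ on $X$. Assume that $f(x^1)>f^\star$, let $x^2$
be given by \eqref{GM}, and define $\rho\ge0$ by
\[
\rho^2=\frac{f(x^2)-f^\star}{f(x^1)-f^\star}.
\]
\begin{enumerate}[i)]
\item For $t_1\in(0,\frac1L)$,
\[
\rho^2\le\left(\frac{\mu_p(1-Lt_1)+
\sqrt{(L-\mu)(\mu-\mu_p)(2-Lt_1)\mu_pt_1+(L-\mu)^2}}{L-\mu+\mu_p}\right)^2.
\]
\item For $t_1\in[\frac1L,\bar t\,]$,
\[
\rho^2\le1+\frac{(Lt_1-2)(\mu t_1-2)\mu_pt_1}{(L+\mu-\mu_p)t_1-2}.
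\]
\item For $t_1\in(\bar t,\frac2L)$,
\[
\rho^2\le\frac{(Lt_1-1)^2}{(Lt_1-1)^2+\mu_pt_1(2-Lt_1)}.
\]
\end{enumerate}
For $t_1=\frac1L$ and $\mu=-L$, part ii) reads
$\rho^2\le\frac{2L-2\mu_p}{2L+\mu_p}$.
\end{theorem}

\begin{proof}
For $c>0$, replace $f$ by $z\mapsto t_1c^{-2}(f(cz)-f^\star)$ and $x^k$ by
$x^k/c$. This turns $(t_1,\mu,L,\mu_p)$ into $(1,\mu t_1,Lt_1,\mu_pt_1)$ and
preserves $\rho$, the three cases and the three bounds. With a suitable $c$, we
may therefore assume that
\[
t_1=1,\qquad L<2,\qquad f^\star=0,\qquad 2\mu_pf(x^1)=1,\qquad 2\mu_pf(x^2)=\rho^2.
\]
Write $g=\nabla f(x^1)$, $D=D(x^1,x^2)$, $D'=D(x^2,x^1)$, $\alpha=1-L$ and
$M=L-\mu$. As $x^1-x^2=g$, Lemma \ref{L.slack} gives
\begin{equation}\label{w}
\nabla f(x^2)=\alpha g+w,\qquad \langle w,g\rangle=D+D',\qquad
\|w\|^2\le2M\min\{D,D'\}.
\end{equation}
The definition of $D$ says that $(1-\rho^2)/\mu_p=2D+(2-L)\|g\|^2$. Hence
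$\rho\le1$, so $x^2\in X$, and the P\L\ inequality at $x^1$ and $x^2$ reads
\begin{equation}\label{PL2}
\|g\|\ge1,\qquad \|\alpha g+w\|\ge\rho .
\end{equation}
The total slack in Polyak's proof is
\begin{equation}\label{E}
E:=\frac{1-\rho^2}{\mu_p}-(2-L)=2D+(2-L)\bigl(\|g\|^2-1\bigr),
\end{equation}
a sum of two non-negative terms. Theorem \ref{T.Polyak} is the statement
$E\ge0$, and we now improve this lower bound.

\medskip\noindent
\emph{Short steps: $L<1$.} Suppose first that $\rho\ge\alpha$, so that
$d:=\rho-\alpha$ lies in $[0,L]$. By \eqref{PL2} and the triangle inequality,
$d-\|w\|\le\alpha(\|g\|-1)\le\frac12(\|g\|^2-1)$. Using $(d-\|w\|)^2\ge0$, then
\eqref{w}, and then $L\le M(2-L)$, we get
\begin{equation}\label{short}
(\rho-\alpha)^2\le\|w\|^2+2d\,(d-\|w\|)\le2MD+L\bigl(\|g\|^2-1\bigr)\le ME .
\end{equation}
It remains to solve for $\rho$. By \eqref{E}, inequality \eqref{short} says that
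$P(\rho)\le0$, where $P$ is the convex quadratic
\[
P(r)=\mu_p(r-\alpha)^2-M\bigl(1-r^2-\mu_p(2-L)\bigr).
\]
So $\rho$ is at most the larger root of $P$. The same is true if $\rho<\alpha$.
Indeed, \eqref{up} gives $0\le f(x^1-g/L)\le\frac1{2\mu_p}-\frac1{2L}$, so that
$\mu_p\le L$ and $P(\alpha)=-M(2-L)(L-\mu_p)\le0$. Since $1-\alpha^2=L(2-L)$, a
quarter of the discriminant of $P$ equals
\[
\Delta=M\bigl[(M+\mu_p)\bigl(1-\mu_p(2-L)\bigr)-\mu_p\alpha^2\bigr]
=M^2+M(\mu-\mu_p)(2-L)\mu_p .
\]
The larger root is $(\mu_p\alpha+\sqrt\Delta)/(M+\mu_p)$, which proves i).

\medskip\noindent
\emph{Long steps: $1\le L<2$.} Now $M+\alpha$ and $-\alpha$ are non-negative and
sum to $M$, so \eqref{w} gives $\|w\|^2\le2(M+\alpha)D-2\alpha D'$. When we
expand the square in \eqref{PL2}, the term $D'$ cancels:
\begin{equation}\label{cancel}
\rho^2\le\alpha^2\|g\|^2+2\alpha(D+D')+\|w\|^2\le\alpha^2\|g\|^2+2(2-L-\mu)D .
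\end{equation}
Comparing the coefficients of $D$ and of $\|g\|^2-1$ with those in \eqref{E}, we
obtain
\begin{equation}\label{long}
\rho^2\le\alpha^2+KE,\qquad K=\max\Bigl\{2-L-\mu,\ \frac{\alpha^2}{2-L}\Bigr\}.
\end{equation}
Again it remains to solve for $\rho$. By \eqref{E}, inequality \eqref{long} is
equivalent to
\begin{equation}\label{solved}
\rho^2\le\frac{K-\mu_p\bigl((2-L)K-\alpha^2\bigr)}{K+\mu_p}.
\end{equation}
The entry at which the maximum in \eqref{long} is attained is decided by the sign
of
\[
(2-L)(2-L-\mu)-\alpha^2=(2-L)(2-\mu)-1=\tfrac13(3-\mu-L-S)(3-\mu-L+S).
\]
The last factor is positive, so this is the sign of $\bar t-1$. If $1\le\bar t$,
then $K=2-L-\mu$, and \eqref{solved} becomes
$\rho^2\le1-\frac{\mu_p(2-L)(2-\mu)}{2-L-\mu+\mu_p}$, which is ii). If
$1>\bar t$, then $K=\frac{\alpha^2}{2-L}$, and \eqref{solved} becomes
$\rho^2\le\frac{\alpha^2}{\alpha^2+\mu_p(2-L)}$, which is iii).
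\end{proof}

The proof shows that Theorem \ref{T.main} is the pair of estimates
$(\rho-\alpha)^2\le ME$ and $\rho^2-\alpha^2\le KE$, solved for $\rho$. It also
explains the two thresholds. At $t_1=\frac1L$ the number $\alpha$ changes sign.
At $t_1=\bar t$ the two parts of the slack $E$ have equal weight in
\eqref{cancel}.

Some of the ingredients are known. The bound in Lemma \ref{L.slack} is equivalent
to the two interpolation inequalities between $x^1$ and $x^2$ that are used in
\cite{AKZ}. The bound on $\|\nabla f(x^2)\|^2$ in \eqref{cancel} is a rearranged
form of a sufficient decrease inequality of Rotaru, Glineur and Patrinos
\cite{RGP1,RGP2}, which is also implicit in the proof of ii) in \cite{AKZ}; see
\cite{TV} for the convex case. The slack of the upper paraboloid is used for the
proximal gradient method in \cite[Section 4]{CK}. Our contribution is the route
through \eqref{E}, \eqref{short} and \eqref{long}. It replaces the three sets of
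multipliers, their sign conditions and the three identities of \cite{AKZ}, and it
does not require the rates to be known in advance.

\section{Short step lengths: relation to the exact rate}\label{S.exact}

Suppose that $\nabla f$ is $L$-Lipschitz and that \eqref{PL} holds on $\R^n$ with
$\mu_p<L$. Cortild and Ketels \cite[Theorem 3.1]{CK} prove that
\[
\rho^2\le\begin{cases}
(1-\mu_pt_1)^2, & 0<Lt_1\le1,\\
1-\mu_pt_1(3-Lt_1-\mu_p/L), & 1\le Lt_1\le2-\mu_p/L,\\
(1-Lt_1)^2, & 2-\mu_p/L\le Lt_1<2 .
\end{cases}
\]
Even under these hypotheses, this does not contain Theorem \ref{T.main}. For
$\mu=0$, $t_1=\frac3{2L}$ and $\mu_p=\frac L{10}$, it gives $0.79$, whereas part
ii) gives $\frac{10}{13}<0.77$.

Their first bound, however, is attained by $f=\frac{\mu_p}2\|\cdot\|^2$ and
improves on part i). The next proposition proves it with the P\L\ inequality
assumed only on $X$. The idea of moving uphill from $x^2$ while tracking
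$\sqrt{f-f^\star}$ is theirs. We replace their differential equation and
two-point inequality by a maximization over one ball, in the manner of Ekeland's
principle \cite{Ekeland}.

\begin{proposition}\label{P.exact}
Under the assumptions of Theorem \ref{T.main}, if $t_1\in(0,\frac1L]$, then
$\rho\le1-\mu_pt_1$.
\end{proposition}

\begin{proof}
Let $f^\star=0$. Since $\mu_p\le L$, we may assume that $f(x^2)>0$. Let $B$ be
the closed ball with centre $x^2$ and radius $R=t_1\|\nabla f(x^1)\|$. By
\eqref{up} and $L\le1/t_1$,
\[
f(z)\le f(x^1)+\tfrac1{2t_1}\bigl(\|z-x^2\|^2-R^2\bigr)\qquad\text{for all }z,
\]
so $B\subseteq X$. Fix $0<\lambda<\sqrt{\mu_p/2}$, and let $z$ maximize
$\sqrt f-\lambda\|\cdot-x^2\|$ over $B$. Then $f(z)\ge f(x^2)>0$, and \eqref{PL}
shows that the gradient of $\sqrt f$ at $z$ has norm greater than $\lambda$. If
$z$ were an interior point of $B$, a small move along this gradient would
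increase the objective. Thus $\|z-x^2\|=R$, and
\[
\sqrt{f(x^2)}\le\sqrt{f(z)}-\lambda R
\le\sqrt{f(x^1)}-\lambda t_1\sqrt{2\mu_pf(x^1)} .
\]
Letting $\lambda$ tend to $\sqrt{\mu_p/2}$ completes the proof.
\end{proof}

Proposition \ref{P.exact} gives a second proof of part i), because in the
normalization of Section \ref{S.main} we have
$P(1-\mu_p)=\mu_p(L-\mu_p)(\mu-\mu_p)\le0$.

\section{Concluding remarks}

We proved the rate of \cite{AKZ}, for every $\mu\le0$ and every
$t_1\in(0,\frac2L)$, by bounding the slack in Polyak's argument from below. Like
the original proof, ours invokes the P\L\ inequality only at the two iterates.
The results of \cite{CK} and Proposition \ref{P.exact} show that other points of
$X$ carry additional information. We have not determined the exact rate for
$t_1>\frac1L$ as a function of $\mu$.

\end{document}
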